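\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Statistical and computational limits of testing for a common subspace in compositional datasets with structural zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much data is needed to decide whether $G$ compositional datasets, each with its own structural zeros, share a $K$-dimensional subspace. By this we mean that their principal subspaces are the subcompositional projections of one matrix of loadings. We keep $K$ fixed and assume bounded fourth logratio moments and an eigenvalue gap in each group. Departures of size $\eps$ can then be detected with $O(\eps^{-2})$ observations per group, for any number of groups and parts and any zero patterns.

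Tests that run in polynomial time face a different limit. If the loadings have condition number at most $\kappa$ in every group, a semidefinite test succeeds with $\kappa^2\eps^{-2}$ observations per group, up to logarithmic factors, and also fits common loadings. For $K=1$ one always has $\kappa=1$. For every $K\ge2$ we prove that this sample size is also necessary up to logarithmic factors, in the worst case over zero patterns, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Here $\kappa$ and $1/\eps$ may range from a fixed power of $\log G$ to any power of $G$. The lower bound already holds for logistic-normal groups with at most $K+5$ non-zero parts. For fixed zero patterns and nondegenerate distributions, we also give an asymptotic chi-squared test and a formula for its generic degrees of freedom.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the joint dimensionality reduction of compositional datasets that do not contain the same parts. A composition is a vector of proportions, such as the relative abundances of the bacterial phyla in a sample. Its statistical analysis, including Principal Component Analysis (PCA), is usually based on logratios \citep{aitchison1982,aitchison1983}. A part that is truly absent is called a \emph{structural zero} and enters no logratio. A dataset with structural zeros is therefore split into groups, and each group has its principal components in a different space. The natural question is whether these separate analyses are views of one low-dimensional structure.

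For groups measured on the same variables, the comparison of principal subspaces goes back to \citet{krzanowski1979}, \citet{flury1984} and \citet{schott1988,schott1991}. High-dimensional versions are studied by \citet{silin2020} and \citet{agterberg2026}. \citet{porro2025} adapted Schott's test to two compositional datasets with different structural zeros. They left open the comparison of three or more datasets and the determination of the common subspace.

We treat any number of groups and any zero patterns. We say that the groups share a subspace when one matrix of loadings, restricted to the parts of each group, spans the principal subspace of that group. This includes the null hypothesis of \citet{porro2025}, and it also lets parts that are absent from some groups contribute to the components. If the principal subspaces are known exactly, the hypothesis can be checked by linear algebra. That noiseless problem is well understood \citep{jacobs2001,gortler2013,pimentel2015,sofi2026}. For noisy data, \citet{vinci2024} estimates one factor model from overlapping sets of variables under linkage conditions. Our question is how many observations are needed when nothing is assumed about the overlaps and each group has its own covariance matrix.

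The main contribution is an answer to this question, for fixed $K$ and under bounds on the fourth moments and eigenvalue gaps. Let $\eps$ be the distance of the alternative from the null hypothesis. Let $\kappa$ bound the condition number of the loadings within each group. Up to logarithmic factors, the number of observations per group required in the worst case over zero patterns is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $K=1$ & $K\ge2$\\
\hline
Arbitrary tests & $\eps^{-2}$ & $\eps^{-2}$\\
Polynomial-time tests & $\eps^{-2}$ & $\kappa^2\eps^{-2}$\\
\hline
\end{tabular}
\end{center}
The lower bound in the last cell holds when $\kappa$ and $1/\eps$ lie between a multiple of $\log^6G$ and any power of $G$. It assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that is, that satisfiability has no randomized polynomial-time algorithm. A common first component can thus always be tested efficiently. For a common plane with unrestricted loadings, a bounded number of observations per group is statistically enough at fixed $\eps$, but for small $\eps$ no polynomial number is enough for an efficient test.

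Sharp gaps between statistical and computational limits are usually derived from average-case conjectures, such as planted clique \citep{berthet2013}. Ours needs only worst-case complexity. The closest precedent known to us is \citet{zhang2014}, who showed under a worst-case assumption that efficient sparse regression must pay for a small restricted eigenvalue. Hardness results for matrix completion \citep{gillis2011,hardt2014} are also related. They do not give our bound, because our noiseless problem is easy and enough data always make the noisy one easy as well.

The proof of the lower bound has two ingredients. A Boolean formula is encoded by incidences between points and lines, in the tradition of \citet{mnev1988}. The satisfying assignment is then hidden from the data by splitting it into random shares, an idea taken from cryptographic masking \citep{ishai2003,duc2014}. The new step is to recombine the shares through reflections of the latent space, which no single group can see.

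Section~\ref{sec:pca} fixes the setting. Section~\ref{sec:test} defines the hypothesis and states the results, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:disc} concludes. The theorems are proved in the appendices.

\section{Principal component analysis with structural zeros}\label{sec:pca}

\subsection{Logratio coordinates of subcompositions}

There are $D$ parts and $G$ groups. The non-zero parts of group $g$ form its \emph{support} $S_g\subseteq\{1,\dots,D\}$, and the list of supports is the \emph{design}. We assume that $|S_g|\ge K+2$ and that every part belongs to some support. Put
\[
\mathcal H_g=\Big\{x\in\R^D:\ x_j=0\text{ for }j\notin S_g,\ \sum_jx_j=0\Big\},
\]
and let $C_g$ be the orthogonal projector onto $\mathcal H_g$. An observation from group $g$ is represented by the centered logratio (clr) vector of its non-zero parts, padded with zeros. This is a random vector $Y_g\in\mathcal H_g$. If $w$ is a positive $D$-part composition, its subcomposition on $S_g$ has clr vector $C_g\log w$. Hence $C_g$ is the operation of taking a subcomposition.

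\subsection{Principal subspaces of the groups}

Let $\Omega_g$ be the covariance matrix of $Y_g$, with eigenvalues $\lambda_{g1}\ge\lambda_{g2}\ge\cdots$. Its first $K$ eigenvectors span the \emph{principal subspace} $L_g$. We write $P_g$ for the projector onto $L_g$ and $Q_g=C_g-P_g$. We observe $n$ independent copies of each $Y_g$, independently across groups. Throughout we assume that
\begin{equation}\label{eq:A}
\lambda_{gK}-\lambda_{g,K+1}\ge1,\qquad \E\|Y_g-\E Y_g\|^4\le\tau^2\qquad(g=1,\dots,G).
\end{equation}
The value $1$ only fixes the unit. We take $\tau\ge4K+8$, so that \eqref{eq:A} holds for the law $N(0,C_g+P_g)$ whenever $|S_g|\le K+5$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $K$ and $\tau$.

The distance $d(L,L')$ between two subspaces is the operator norm of the difference of their projectors. It is the sine of the largest principal angle when the dimensions agree, and $1$ otherwise.

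\section{Hypothesis testing for a common subspace}\label{sec:test}

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ denote the singular values of a matrix $A$, and $\spn A$ its column space.

\begin{definition}
The groups \emph{share a subspace of dimension $K$} if there is a matrix of loadings $\Lambda\in\R^{D\times K}$ such that
\begin{equation}\label{eq:H0}
H_0:\qquad \spn(C_g\Lambda)=L_g\quad\text{for all }g.
\end{equation}
For $\kappa\ge1$, the hypothesis $H_0(\kappa)$ requires in addition that $\Lambda$ can be chosen with $\sigma_1(C_g\Lambda)\le\kappa\,\sigma_K(C_g\Lambda)$ for all $g$. We put $H_0(\infty)=H_0$.
\end{definition}

The means, the eigenvalues and the overall size of $C_g\Lambda$ may differ between groups. For $K=1$ we have $H_0=H_0(1)$.

\begin{remark}
The null hypothesis of \citet{porro2025} equates two principal subspaces after padding their pivot coordinates with zeros in disjoint positions. It holds exactly when $L_1=L_2$, in which case both subspaces are supported on the common parts. An orthonormal basis of $L_1$ then shows that $H_0(1)$ holds.
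\end{remark}

The following criterion is essentially contained in the work on the noiseless problem cited above. The matrix $\sum_gQ_g$ is the alignment matrix of \citet{zhang2004}.

\begin{proposition}\label{prop}
Let $\mathcal N=\ker\sum_gQ_g$. Then $H_0$ holds if and only if $C_g\mathcal N=L_g$ for all $g$. In that case almost every matrix with $K$ columns in $\mathcal N$ satisfies \eqref{eq:H0}.
\end{proposition}

\begin{proof}
We have $\mathcal N=\{x:C_gx\in L_g\text{ for all }g\}$. The columns of any solution of \eqref{eq:H0} lie in $\mathcal N$, which gives necessity. If $C_g$ maps $\mathcal N$ onto $L_g$, it maps almost every $K$-tuple of vectors in $\mathcal N$ to a basis of $L_g$.
\end{proof}

For a list of subspaces $\mathbf L=(L_1,\dots,L_G)$, we measure the departure from $H_0$ by
\[
\Delta(\mathbf L)=\inf_{\Lambda\in\R^{D\times K}}\ell(\Lambda,\mathbf L),\qquad
\ell(\Lambda,\mathbf L)=\frac1G\sum_{g=1}^Gd\big(\spn(C_g\Lambda),L_g\big).
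\]

\begin{definition}
Let $\eps,\alpha\in(0,1/2]$. A test is \emph{$(\kappa,\eps,\alpha)$-reliable} on a design if, for all distributions satisfying \eqref{eq:A}, it rejects with probability at most $\alpha$ under $H_0(\kappa)$ and with probability at least $1-\alpha$ when $\Delta(\mathbf L)\ge\eps$.
\end{definition}

\subsection{Tests without computational restrictions}

Let $\widehat{\mathbf L}$ be the list of estimated principal subspaces from Lemma~\ref{lem:local}(i) below.

\begin{theorem}\label{thm:stat}
If $n\ge C/(\alpha\eps^2)$, the test that rejects when $\Delta(\widehat{\mathbf L})>\eps/2$ is $(\infty,\eps,\alpha)$-reliable on every design. There is a design on which every $(1,\eps,1/4)$-reliable test needs $n\ge c/\eps^2$.
\end{theorem}

This elementary result is our benchmark. The sample size does not depend on $D$, $G$ or $\kappa$, but the statistic involves a nonconvex minimization.

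\subsection{A test in polynomial time}

Algorithms receive the design, the parameters, and the clr vectors rounded to polynomially many digits. Gaussian variables are simulated to polynomially many digits. The resulting errors can be made exponentially small, and all our probability bounds leave room for them.

We replace $\Lambda\Lambda'$ by a positive semidefinite matrix $X$ and recover loadings by Gaussian rounding, as in \citet{goemans1995}. A related relaxation for rigid alignment is used by \citet{chaudhury2015}. Here each group also receives a scale $t_g$. Let $\widehat P_g$ estimate $P_g$ with accuracy $\theta\le1/2$, and put $\widehat Q_g=C_g-\widehat P_g$ and $B=\lceil4D^3/\theta^2\rceil$. Consider the convex system
\begin{equation}\label{eq:sdp}
\begin{gathered}
X\succeq0,\qquad \tr X\le6KD^3\kappa^2B^G,\\
t_g\ge1,\qquad \widehat P_gX\widehat P_g\succeq t_g\widehat P_g,\qquad
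\tr(\widehat Q_gX)\le16K\kappa^2\theta^2t_g\quad\text{for all }g.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Semidefinite test and common loadings}\label{alg}
\begin{algorithmic}[1]
\STATE Choose a rational $\theta$ of order $c\eps/(\kappa\log(1/\eps))$.
\STATE Compute $\widehat P_1,\dots,\widehat P_G$, with ranges $\widehat{\mathbf L}$, as in Lemma~\ref{lem:local}(ii).
\STATE Run the ellipsoid method on \eqref{eq:sdp} until it finds a solution $(X,t)$ or certifies that the solution set contains no unit ball.
\STATE In the second case, reject and stop.
\STATE Draw $\lceil\log_2(4/\alpha)\rceil$ matrices with $K$ independent $N(0,X)$ columns.
\STATE Accept, and return the matrix $\widehat\Lambda$ with the smallest $\ell(\widehat\Lambda,\widehat{\mathbf L})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sdp}
Let $K\ge1$, $1\le\kappa<\infty$ and
\[
n\ge C\,\frac{\kappa^2}{\eps^2}\,\log^2(1/\eps)\,\log(G/\alpha).
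\]
Then Algorithm~\ref{alg} runs in polynomial time and is $(\kappa,\eps,\alpha)$-reliable on every design. Under $H_0(\kappa)$, with probability at least $1-\alpha$ it returns loadings with $\ell(\widehat\Lambda,\mathbf L)\le\eps$.
\end{theorem}

No condition on the overlaps is needed, and the loadings need not be identifiable.

\subsection{The computational lower bound}

Our main result is that, for $K\ge2$, no efficient procedure avoids the factor $\kappa^2$.

\begin{theorem}\label{thm:hard}
Fix $K\ge2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let the rationals $\kappa,\eps$ and the integer $n$ be functions of $G$, computable in time polynomial in $G$, with $n$ polynomially bounded. Suppose that one of the following conditions holds for all large $G$:
\begin{enumerate}
\item[(a)] $\kappa\ge C\log^6G$, $\ \eps\le c/\log^6G$ and $\ n\le c\,\kappa^2\eps^{-2}/\log^{18}G$;
\item[(b)] $\kappa\ge C_\eta$, $\ \eps\le c_\eta$ and $\ n\le c_\eta\,\kappa^2\eps^{-2}G^{-\eta}$, where $\eta>0$ is fixed and the constants also depend on $\eta$.
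\end{enumerate}
Consider all designs with at most $G$ groups and at most $K+5$ parts per group. No randomized algorithm with running time polynomial in $G$ does either of the following on all these designs for all large $G$:
\begin{enumerate}
\item[(i)] perform a $(\kappa,\eps,1/4)$-reliable test;
\item[(ii)] return loadings with $\ell(\widehat\Lambda,\mathbf L)\le\eps$ with probability at least $3/4$ under $H_0(\kappa)$.
\end{enumerate}
This remains true when it is known that $Y_g\sim N(0,C_g+P_g)$ for every $g$.
\end{theorem}

\begin{remark}
Take $\kappa=G^a$ with a rational $a>0$, and fix $0<\eta<2a$ and a sufficiently small $\eps$. A bounded $n$ suffices by Theorem~\ref{thm:stat}. An efficient test exists when $n$ is a large multiple of $G^{2a}\log G$, and none exists when $n\le G^{2a-\eta}$. Taking $\eta=1$ and $a$ arbitrarily large shows that no polynomial sample size allows efficient testing of the unrestricted hypothesis $H_0$.
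\end{remark}

\subsection{Approximated test for a fixed design}

When the design and the distributions are fixed and $n\to\infty$, a chi-squared test is available without knowledge of $\kappa$ or $\tau$. It is a one-step minimum distance test, in the spirit of rank tests \citep{cragg1997}.

Let $u_{g1},u_{g2},\dots$ be orthonormal eigenvectors of $\Omega_g$ in $\mathcal H_g$, and let $\xi_{gi}=u_{gi}'(Y_g-\E Y_g)$. Define
\[
\Phi_g=\sum_{i\le K<j}\frac{\xi_{gi}\xi_{gj}}{\lambda_{gi}-\lambda_{gj}}\,u_{gj}u_{gi}',
\qquad \Gamma_g=\operatorname{Cov}(\vect\Phi_g).
\]
In this subsection $\widehat P_g$, $\widehat Q_g$ and $\widehat\Gamma_g$ are the ordinary sample versions. Let $\widehat\Pi$ project onto the eigenvectors of $\sum_g\widehat Q_g$ whose eigenvalues exceed $n^{-1/4}$, and let $\hat r$ be its rank. Put $\widetilde\Lambda=(I-\widehat\Pi)Z$, where $Z$ is an independent $D\times K$ standard Gaussian matrix. With $+$ denoting the Moore--Penrose inverse, set
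\[
T=n\min_{W\in\R^{D\times K}}\sum_g\Big\|(\widehat\Gamma_g^+)^{1/2}\vect\big\{\widehat Q_g(\widetilde\Lambda+\widehat\Pi W)(\widehat P_g\widetilde\Lambda)^+\big\}\Big\|^2
\]
and $\nu(r)=K\{\sum_g(|S_g|-K-1)-r\}$. The test rejects if $\min_g\sigma_K(\widehat P_g\widetilde\Lambda)<n^{-1/4}$, or if $\nu(\hat r)>0$ and $T$ exceeds the upper $\alpha$-quantile of $\chi^2_{\nu(\hat r)}$.

\begin{theorem}\label{thm:chi}
Fix the design and distributions satisfying \eqref{eq:A}, with each $\Gamma_g$ of rank $K(|S_g|-K-1)$. Let $r$ be the rank of $\sum_gQ_g$.
\begin{enumerate}
\item[(i)] Under $H_0$, $T$ converges in law to $\chi^2_{\nu(r)}$. The rejection probability tends to $\alpha$ if $\nu(r)>0$, and to $0$ otherwise.
\item[(ii)] If $H_0$ is false, the rejection probability tends to $1$.
\item[(iii)] For almost every $\Lambda$, the subspaces $L_g=\spn(C_g\Lambda)$ give
\begin{equation}\label{eq:rank}
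r=\min_{\mathcal P}\sum_{I\in\mathcal P}\Big(\Big|\bigcup_{g\in I}S_g\Big|-K-1\Big),
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,G\}$.
\end{enumerate}
\end{theorem}

These limits are pointwise, so they do not conflict with Theorem~\ref{thm:hard}.

\section{Examples}\label{sec:ex}

\emph{One population.} Suppose that the groups are subcompositions of one population whose log-abundances have covariance matrix $\Lambda\Lambda'+\sigma^2I$. Then $\Omega_g=C_g\Lambda\Lambda'C_g+\sigma^2C_g$. Under \eqref{eq:A}, the non-zero eigenvalues of the first term lie in $[1,\tau]$, so $H_0(\sqrt\tau)$ holds. Algorithm~\ref{alg} then needs only $\eps^{-2}$ observations per group, up to logarithms. Large values of $\kappa$ arise when the latent scores have very different covariance matrices in different groups.

\emph{Two groups.} With $M$ common parts, \eqref{eq:rank} gives $\nu=K\max(0,M-K-1)$. The microbiome comparisons of \citet{porro2025} have $M=10$ and $M=7$. For $K=2$, hypothesis \eqref{eq:H0} has $14$ and $8$ generic degrees of freedom on these designs.

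\emph{Three groups.} Let each pair of three supports have $K+1$ common parts, with no part common to all three. Every pair has $\nu=0$, while the three groups together have $\nu=K(K+1)$. For generic subspaces, pairwise comparisons therefore say nothing about the joint hypothesis.

\section{Discussion}\label{sec:disc}

Under \eqref{eq:A}, structural zeros do not increase the worst-case statistical cost of testing for a common subspace. For two or more components they do increase the cost of testing efficiently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the range of Theorem~\ref{thm:hard}(a), the increase is the factor $\kappa^2$, up to logarithms. An efficient test with uniform guarantees must therefore restrict the loadings or the zero patterns.

The lower bound concerns the worst design, and particular designs may be much easier. We have not optimized the constants or the powers of the logarithms, and we report no numerical experiments. It remains open which families of designs can be tested efficiently without a bound on $\kappa$, and whether a gap persists when $\kappa$ and $\eps$ are fixed and $G$ grows.

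\appendix

\section{Proofs of the sample size bounds}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:local}
There are rank-$K$ projectors $\widehat P_g$ with range in $\mathcal H_g$ such that
\begin{enumerate}
\item[(i)] $\E\|\widehat P_g-P_g\|_F^2\le C/n$ for $n\ge2$.
\end{enumerate}
If $n\ge C\theta^{-2}\log(G/\alpha)$, there are also such projectors with
\begin{enumerate}
\item[(ii)] $\max_g\|\widehat P_g-P_g\|_F\le\theta$ with probability at least $1-\alpha/2$.
\end{enumerate}
In both cases they can be taken rational and computed in polynomial time.
\end{lemma}

\begin{proof}
Drop the index $g$. Form $\lfloor n/2\rfloor$ differences of disjoint pairs of observations, divide them by $\sqrt2$, and let $\widehat\Omega$ be the mean of their outer products. Then $\E\|\widehat\Omega-\Omega\|_F^2\le4\tau^2/\lfloor n/2\rfloor$. Let $\widehat P$ be a rational projector that maximizes $\tr(\widehat P\widehat\Omega)$ to within $1/n$. The eigenvalue gap gives the standard inequality $\frac12\|\widehat P-P\|_F^2\le\tr\{\Omega(P-\widehat P)\}$ \citep{vu2013}. The right side is at most $\|\widehat\Omega-\Omega\|_F\|\widehat P-P\|_F+1/n$, and (i) follows.

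For (ii) we use the median device \citep[see][]{hsu2016}. Split the sample into $\lceil8\log(2G/\alpha)\rceil$ subsamples. By (i), each estimate is within $\theta/3$ of $P$ with probability at least $3/4$. By Hoeffding's inequality more than half of them are, except with probability $\alpha/(2G)$. Choose an estimate that is within $2\theta/3$ of more than half of the estimates. It is within $\theta$ of $P$.
\end{proof}

If $P,P^*$ project onto $K$-dimensional subspaces $L,L^*\subseteq\mathcal H_g$, direct calculation gives the Kullback--Leibler divergence
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(N(0,C_g+P),N(0,C_g+P^*)\big)=\frac{K-\tr(PP^*)}4\le\frac K4\,d(L,L^*)^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:stat}}

By the triangle inequality, $|\Delta(\widehat{\mathbf L})-\Delta(\mathbf L)|\le G^{-1}\sum_gd(\widehat L_g,L_g)$. The right side has second moment at most $C/n$, so it is below $\eps/2$ with probability at least $1-\alpha$.

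For the lower bound, take two groups with the same $K+2$ parts and laws $N(0,C_g+P_g)$. If $L_2=L_1$, then $H_0(1)$ holds. If $d(L_1,L_2)=2\eps$, then $\Delta\ge\eps$. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between the two samples is at most $(nK\eps^2/2)^{1/2}$. Reliability requires it to be at least $1/2$.\qed

\subsection{Proof of Theorem \ref{thm:sdp}}

System \eqref{eq:sdp} has an exact polynomial-time separation procedure at rational points. Its solution set lies in a ball whose radius has polynomial bit length, since $t_g\le\tr X$. The ellipsoid method therefore completes Step~3 in polynomial time \citep{gls1988}. We now work on the event of Lemma~\ref{lem:local}(ii).

\emph{Under $H_0(\kappa)$ the solution set contains a unit ball.} The numbers $s_g=\sigma_K(C_g\Lambda)$ may have arbitrarily large ratios, so we first compress them. Order the groups so that $s_1\ge\dots\ge s_G$. Let $\Pi_j$ project onto $\mathcal H_j+\dots+\mathcal H_G$.

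A vector $x$ in this space vanishes outside $S_j\cup\dots\cup S_G$ and sums to zero on each connected component of these supports. Within $S_g$ its entries differ by at most $\sqrt2\|C_gx\|$. Hence $\|x\|^2\le2D^3\max_{g\ge j}\|C_gx\|^2$. Since $C_g\Pi_j=C_g$ for $g\ge j$, we obtain $\|\Pi_j\Lambda\|_F^2\le2KD^3\kappa^2s_j^2$. Put
\[
X_0=\sum_{j=1}^G\frac{B^{G+1-j}}{s_j^2}\,\Pi_j\Lambda\Lambda'\Pi_j,\qquad
a_g=\sum_{j\le g}B^{G+1-j}\frac{s_g^2}{s_j^2}\ge B^{G+1-g}.
\]
Then $\tr X_0\le4KD^3\kappa^2B^G$ and
\[
C_gX_0C_g=a_gs_g^{-2}\,C_g\Lambda\Lambda'C_g+R_g,
\]
where $R_g\succeq0$ collects the terms with $j>g$. Its trace is at most $4KD^3\kappa^2B^{G-g}\le K\kappa^2\theta^2a_g$. Moreover $P_g\preceq s_g^{-2}C_g\Lambda\Lambda'C_g\preceq\kappa^2P_g$. Therefore
\[
\widehat P_gX_0\widehat P_g\succeq(1-\theta^2)a_g\widehat P_g\succeq\tfrac12a_g\widehat P_g,
\qquad \tr(\widehat Q_gX_0)\le2K\kappa^2\theta^2a_g.
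\]
Let $\|X-X_0-I\|_F\le1$ and $|t_g-a_g/4-1|\le1$. Then $X_0\preceq X\preceq X_0+2I$ and $1\le a_g/4\le t_g\le a_g/2$. Also $2D\le\theta^2a_g$, so $\tr(\widehat Q_gX)\le3K\kappa^2\theta^2a_g$. Every such $(X,t)$ solves \eqref{eq:sdp}, and the test accepts.

\emph{Any solution yields good loadings.} Let $(X,t)$ solve \eqref{eq:sdp}, put $\rho=4\sqrt K\kappa\theta$, and let $\widehat\Lambda$ have $K$ independent $N(0,X)$ columns. Fix $g$ and an orthonormal basis $U$ of $\widehat L_g$. Then
\[
A:=U'\widehat\Lambda=(U'XU)^{1/2}Z,
\]
where $Z$ is a $K\times K$ standard Gaussian matrix and $U'XU\succeq t_gI$. Gaussian regression gives $\widehat Q_g\widehat\Lambda=FA+N$, with $F$ deterministic and $N$ independent of $A$, and
\[
\tr(FU'XUF')+\E\|N\|_F^2/K=\tr(\widehat Q_gX)\le\rho^2t_g.
\]
Thus $\|F\|\le\rho$ and $\E\|N\|_F\le\rho\sqrt{Kt_g}$. The tangent of the largest angle between $\spn(C_g\widehat\Lambda)$ and $\widehat L_g$ is $\|F+NA^{-1}\|$. Conditioning on $Z$ and using Jensen's inequality,
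\[
\E\,d\big(\spn(C_g\widehat\Lambda),\widehat L_g\big)\le\rho+\E\min\{1,\rho\sqrt K\|Z^{-1}\|\}.
\]
The norm of each row of $Z^{-1}$ is distributed as $1/|N(0,1)|$, so $\Pr(\|Z^{-1}\|>x)\le K^{3/2}/x$. With $\zeta=K^2\rho\le1$, the preceding bound is at most
\[
\rho+\int_0^1\min(1,\zeta/u)\,du\le2\zeta\log(e/\zeta).
\]
If the constant in Step~1 is small, both this quantity and $\theta$ are at most $\eps/4$. Hence $\Delta(\mathbf L)\le\eps/2$ whenever the test accepts, which proves reliability.

Each draw satisfies $\ell(\widehat\Lambda,\widehat{\mathbf L})\le\eps/2$ with probability at least $1/2$. Except with probability $\alpha/4$, the best draw thus has $\ell(\widehat\Lambda,\mathbf L)\le3\eps/4$.\qed

\section{Proof of Theorem \ref{thm:hard}}

We use the theorem of \citet{hastad2001} in the following form. For formulas whose clauses are disjunctions of three literals, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a tenth of the clauses. We call the latter \emph{far from satisfiable}.

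It suffices to prove the theorem when, for an integer $k$ with $2\le k\le\lceil\log G\rceil$,
\begin{equation}\label{eq:k}
\kappa\ge Ck^6,\qquad\eps\le ck^{-6},\qquad n\le c\,\kappa^2\eps^{-2}k^{-18}G^{-2/k}.
\end{equation}
Case (a) corresponds to $k=\lceil\log G\rceil$, and case (b) to $k=\max(2,\lceil2/\eta\rceil)$. Given a formula with $m$ clauses, we take $G=m^2$.

We view the rows of $\Lambda$ as points $u_j\in\R^K$, one for each part. Then $\spn(C_g\Lambda)$ consists of the centered values of affine functions on the points of $S_g$. It is unchanged when an invertible affine map is applied to these points.

\subsection{The design}

Let $0<h\le c$ be rational, and let $e_1,\dots,e_K$ be the standard basis of $\R^K$. Define reference points
\begin{gather*}
\bar o=0,\quad\bar a=e_1,\quad\bar b=2e_1+e_2,\quad\bar b^*=2e_1-e_2,\quad\bar p=\bar b/3,\\
\bar f_2=(e_1+3e_2)/h,\qquad\bar f_j=e_j/h\quad(j\ne2).
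\end{gather*}
The lines $\bar o\bar b$ and $\bar a\bar b^*$ meet at $\bar p$. None of the five \emph{reference lines} $\bar o\bar a$, $\bar o\bar b$, $\bar a\bar b$, $\bar a\bar b^*$, $\bar b\bar b^*$ is parallel to $\bar f_2$.

The design has global parts $o,a,b,f_3,\dots,f_K$, and a part $b_X$ for each variable $X$ of the formula. There are two kinds of groups, each with a \emph{target} subspace $L_g^0$.
\begin{itemize}
\item A \emph{frame with apex $\beta$} has support $\{o,a,\beta,\beta^*,p,f_1,\dots,f_K\}$, where $\beta^*,p,f_1,f_2$ are new parts. Its target is the subspace obtained by placing these parts at $\bar o,\bar a,\bar b,\bar b^*,\bar p,\bar f_1,\dots,\bar f_K$.
\item A \emph{line group} $[i,j,l]$, attached to a frame, has support $\{i,j,l,f_2,\dots,f_K,z\}$. Here $f_2$ belongs to that frame and $z$ is new. Its target is spanned by the centered indicator vectors of $f_2,\dots,f_K,z$.
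\end{itemize}
A line group will force $u_i,u_j,u_l$ to be nearly collinear. From these groups we build three devices.

A \emph{bit} $x$ consists of new parts $v_x,w_x$ and the groups
\[
[o,a,v_x],\quad[o,b,w_x],\quad[v_x,w_x,a],\quad[v_x,w_x,b].
\]
The value $0$ is represented by placing $(v_x,w_x)$ at $(\bar o,\bar o)$, and the value $1$ by $(\bar a,\bar b)$.

A \emph{disjunction} of three literals in the bits $x,x',x''$ consists of new parts $q,q'$ and the groups
\[
[v_x,t,q],\quad[w_{x'},t',q],\quad[v_{x''},t'',q'],\quad[a,b,q'],\quad[q,q',b].
\]
Here $(t,t',t'')=(a,b,a)$, except that the entry of each negated literal is replaced by $o$. In each of the first three groups, the first two points coincide exactly when the literal is true.

A \emph{chain} with bits $x_1,\dots,x_L$ and end $\beta_L$ starts at $\beta_0=b$ and has new parts $\beta_1,\dots,\beta_{L-1}$. Its $i$-th step consists of a new frame with apex $\beta_{i-1}$ and two groups attached to that frame,
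\[
[\beta_{i-1},\beta^*,\beta_i],\qquad[v_{x_i},p,\beta_i].
\]
The step is meant to keep the apex if $x_i=0$, and to reflect it if $x_i=1$.

Each clause of the formula, with variables $X_1,X_2,X_3$, receives its own \emph{block} of groups. The block has a base frame with apex $b$, to which its bits and disjunctions are attached. Its bits are the \emph{shares} $x_{ri}$, with $r\le3$ and $i\le k$, and further bits $y_{ij},y_{ijl}$, with $i,j,l\le k$. Put $\tilde x_{ri}=x_{ri}$, except that $\tilde x_{r1}=1-x_{r1}$ if $X_r$ is not negated in the clause. The block contains disjunctions expressing
\begin{equation}\label{eq:and}
y_{ij}=\tilde x_{1i}\tilde x_{2j},\qquad y_{ijl}=y_{ij}\tilde x_{3l}.
\end{equation}
Each equation takes three disjunctions, with a literal repeated where necessary. For each $r$ the block has a chain with bits $x_{r1},\dots,x_{rk}$ and end $b_{X_r}$. Finally, it has a chain with all the bits $y_{ijl}$ and end $b$.

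Write $\oplus$ for addition modulo $2$. If \eqref{eq:and} holds and $X_r=\bigoplus_ix_{ri}$ for each $r$, then
\begin{equation}\label{eq:parity}
\bigoplus_{i,j,l}y_{ijl}=\prod_{r=1}^3\bigoplus_i\tilde x_{ri}=0\iff\text{the clause is satisfied}.
\end{equation}
Every block has the same number $s\le Ck^3$ of groups. For large $m$ the design has $sm\le G$ groups, each with at most $K+5$ parts.

\subsection{Formulas that are far from satisfiable}

\begin{lemma}\label{lem:sound}
If the formula is far from satisfiable, then $\Delta(\mathbf L^0)\ge chk^{-6}$.
\end{lemma}

\begin{proof}
Fix $\Lambda$ and put $\delta=ck^{-3}$, with $c$ small. Call a group \emph{good} if $d(\spn(C_g\Lambda),L_g^0)\le\delta h$, and a block good if all its groups are good. We construct an assignment that satisfies the clause of every good block. At least $m/10$ blocks are then not good, so $\ell(\Lambda,\mathbf L^0)\ge\delta h/(10s)$, as required. We may assume that some block is good.

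Let $g$ be good, and let $x\in\R^{S_g}$ have its centered version in $L_g^0$. Projection onto $\spn(C_g\Lambda)$ gives an affine function $\phi_x$, depending linearly on $x$, with
\begin{equation}\label{eq:aff}
\sum_{j\in S_g}(\phi_x(u_j)-x_j)^2\le\delta^2h^2\|x\|^2.
\end{equation}

\emph{Frames.} In a good frame, let $\bar u_j$ be the reference position of part $j$. Apply \eqref{eq:aff} to the $K$ coordinates of these positions, each of norm $O(1/h)$. This gives an affine map $\Theta$ with $\Theta u_j=\bar u_j+O(\delta)$. Hence the points of $o,a,\beta,f_3,\dots,f_K$ are affinely independent. Using one good base frame, we change coordinates once and for all so that $o,a,b,f_3,\dots,f_K$ are exactly at their reference positions.

For a good frame with apex $\beta$, let $\Psi$ be the linear map that fixes $e_j$ for $j\ne2$ and sends $e_2$ to $u_\beta-2e_1$. The map $\Theta\Psi$ moves each of $\bar o,\bar a,\bar b,\bar f_3,\dots,\bar f_K$ by $O(\delta)$. Both it and its inverse therefore have the form $u\mapsto u+O(\delta(1+\|u\|))$. It follows that
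\begin{equation}\label{eq:frame}
\Psi^{-1}u_j=\bar u_j+O\big(\delta(1+\|\bar u_j\|)\big)
\end{equation}
for all parts of the frame. Call a good frame \emph{regular} if $u_\beta-2e_1$ is within $1/2$ of $e_2$ or $-e_2$. Then $\|\Psi\|,\|\Psi^{-1}\|\le2$, and $\|u_{f_j}\|\le C/h$ for all $j$. A good base frame is regular.

\emph{Line groups.} Write $\hat u=(u,1)\in\R^{K+1}$ and
\[
\omega(u,u',u'')=\frac{\|\hat u\wedge\hat u'\wedge\hat u''\|}{\|\hat u\|\,\|\hat u'\|\,\|\hat u''\|}.
\]
This function extends continuously to triples of points in projective space, and it vanishes exactly on collinear triples. We claim that a good group $[i,j,l]$ attached to a regular frame satisfies
\begin{equation}\label{eq:col}
\omega(u_i,u_j,u_l)\le C\delta.
\end{equation}
Let $x$ be supported on $f_2,\dots,f_K$, and write $\phi_x(u)=\langle\gamma_x,\hat u\rangle$. Evaluating \eqref{eq:aff} at $f_2,\dots,f_K$ gives $\|x\|/2\le C\|\gamma_x\|/h$. The vectors $\gamma_x$ thus fill a subspace of dimension $K-1$. At each of $i,j,l$ we have $|\langle\gamma_x,\hat u\rangle|\le\delta h\|x\|\le C\delta\|\gamma_x\|$. So $\hat u_i,\hat u_j,\hat u_l$ are within $C\delta$ of the orthogonal complement of this subspace, which has dimension $2$. Their norms are at least $1$, and \eqref{eq:col} follows.

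From now on we consider a good block.

\emph{Bits.} Suppose first that the four triples of a bit are exactly collinear in projective space. If the points of $v_x,w_x$ coincide, they lie on both $\bar o\bar a$ and $\bar o\bar b$, so they equal $\bar o$. If they differ, their line contains $\bar a$ and $\bar b$, so they equal $\bar a$ and $\bar b$. By compactness and \eqref{eq:col}, for small $\delta$ the actual pair is close to one of these two solutions.

In particular the pair is bounded. The first two triples then give $u_{v_x}=\lambda\bar a+O(\delta)$ and $u_{w_x}=\mu\bar b+O(\delta)$ for scalars $\lambda,\mu$. The last two give $\mu(1-\lambda)=O(\delta)$ and $\lambda(1-\mu)=O(\delta)$. The pair is therefore within $O(\delta)$ of $(\bar o,\bar o)$ or of $(\bar a,\bar b)$. This assigns a value to each bit.

\emph{Disjunctions.} Suppose that all three literals are false and all incidences are exact. Then $q$ lies on $\bar o\bar a$ and $\bar o\bar b$, so it is at $\bar o$. Likewise $q'$ lies on $\bar o\bar a$ and $\bar a\bar b$, so it is at $\bar a$. This contradicts $[q,q',b]$. By compactness the same situation is impossible for small $\delta$. Hence the values of the bits satisfy \eqref{eq:and}.

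\emph{Chains.} Put $\pi_i=u_{\beta_i}-2e_1$, so that $\pi_0=e_2$. Suppose that the frame of step $i$ is regular, and let $u=\Psi^{-1}u_{\beta_i}$. The map $\Psi^{-1}$ fixes $\bar o$ and $\bar a$, and it changes $\omega$ by a bounded factor. By \eqref{eq:frame} and \eqref{eq:col},
\[
\omega(\bar b,\bar b^*,u)\le C\delta,\qquad\omega(\bar v,\bar p,u)\le C\delta,
\]
where $\bar v=\bar o$ if $x_i=0$ and $\bar v=\bar a$ if $x_i=1$. Thus $\hat u/\|\hat u\|$ is within $O(\delta)$ of two fixed planes in $\R^{K+1}$, and so within $O(\delta)$ of their intersection. This intersection is spanned by $(\bar b,1)$ if $x_i=0$ and by $(\bar b^*,1)$ if $x_i=1$. We conclude that
\[
\pi_i=(-1)^{x_i}\pi_{i-1}+O(\delta),
\]
with a constant that does not depend on $i$. A chain has at most $k^3$ steps. By induction and the choice of $\delta$, all its frames are regular and $\pi_L$ is within $1/2$ of $(-1)^{x_1+\dots+x_L}e_2$.

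Set $X=0$ if the second coordinate of $u_{b_X}$ is positive, and $X=1$ otherwise. In every good block, the first three chains give $X_r=\bigoplus_ix_{ri}$. The last chain ends at $b$, so $\bigoplus y_{ijl}=0$. By \eqref{eq:parity} the clause is satisfied.
\end{proof}

\subsection{Satisfiable formulas}

\begin{lemma}\label{lem:complete}
For every value $\mathbf x\in\{0,1\}^{3k}$ of the shares of a block, one can compute in polynomial time rational $K$-dimensional subspaces $L_g(\mathbf x)$ for its groups, with the following properties.
\begin{enumerate}
\item[(i)] $d(L_g(\mathbf x),L_g^0)\le Ch/\kappa$.
\item[(ii)] For each $g$ and $r$, the subspace $L_g(\mathbf x)$ depends on at most one of $x_{r1},\dots,x_{rk}$.
\item[(iii)] If the shares in every block add up modulo $2$ to the values of one satisfying assignment, then the resulting subspaces satisfy $H_0(\kappa)$.
\end{enumerate}
\end{lemma}

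\begin{proof}
For frames put $L_g(\mathbf x)=L_g^0$. Compute the bits $y$ from \eqref{eq:and}, and place all $v_x,w_x$ according to their values. In a disjunction, place $(q,q')$ at $(\bar o,\bar b)$ if the third literal is true. Otherwise use $(\bar b,\bar a)$ if the first literal is true, and $(\bar a,\bar a)$ in the remaining case. Treat each step of a chain separately: place its frame at the reference positions, and $\beta_i$ at $\bar b$ or $\bar b^*$ according as its bit is $0$ or $1$.

In every line group $[i,j,l]$, the three points now lie on a reference line. Choose such a line by a fixed rule, with a fixed integer direction vector $e$. Place $f_2,\dots,f_K$ at their reference positions, and $z$ at $u_i+(R/h)e$, where $R=c\kappa$. Let $L_g(\mathbf x)$ be the subspace defined by these positions. Property (ii) follows from \eqref{eq:and}.

Multiply all positions by $h$. The points $i,j,l$ are then within $O(h)$ of the origin. Since $h$ is small and $e$ is not parallel to $\bar f_2$, the vector $e$ and the differences between $f_2,\dots,f_K$ and $i$ form a uniformly well-conditioned basis. The centered position matrix therefore has singular values between $c$ and $CR$, and its condition number is at most $\kappa$. For a frame the condition number is at most $C\le\kappa$.

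For a vector $x$ supported on $f_2,\dots,f_K,z$, take the affine function that agrees with $x$ on these parts and vanishes at $i$. At $j$ and $l$ it is $O(h|x_z|/R)$. Since $\|x\|\le C\|C_gx\|$, this proves (i).

For (iii), reflect all positions of step $i$ of a chain by $e_2\mapsto-e_2$ whenever the preceding bits of that chain have odd sum. This reflection fixes $\bar o,\bar a,\bar f_3,\dots,\bar f_K$ and the point of every $v_x$, and it exchanges $\bar b$ with $\bar b^*$. It changes neither the subspaces nor their condition numbers. Consecutive steps now give the same position to their common apex. Every chain that ends at $b_X$ places it at $\bar b$ if $X=0$ and at $\bar b^*$ if $X=1$. By \eqref{eq:parity}, the last chain of each block ends at $\bar b$. Each part thus has a single position, and these positions are the rows of the required $\Lambda$.
\end{proof}

\subsection{The data hide the assignment}

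Choose $h=Ck^6\eps$, with $C$ so large that Lemma~\ref{lem:sound} gives $\Delta(\mathbf L^0)\ge2\eps$. By \eqref{eq:k}, $h$ is small and
\begin{equation}\label{eq:near}
d(L_g(\mathbf x),L_g^0)\le\eps/2\quad\text{for all }g\text{ and }\mathbf x.
\end{equation}
Let $\mu_g^{\mathbf x}$ and $\mu_g^0$ be the laws of $n$ observations from $N(0,C_g+P_g)$, with $L_g=L_g(\mathbf x)$ and $L_g=L_g^0$ respectively. Let $\|\cdot\|_1$ denote the $L^1$ norm of a signed density. By \eqref{eq:kl}, Pinsker's inequality and Lemma~\ref{lem:complete}(i),
\[
\|\mu_g^{\mathbf x}-\mu_g^0\|_1\le\rho:=C\sqrt n\,h/\kappa.
\]
Condition \eqref{eq:k}, with a small enough constant, gives
\[
s\rho\le Ck^9\sqrt n\,\eps/\kappa\le G^{-1/k}/20.
\]
Expand the law of the data of one block over subsets $I$ of its groups:
\[
\bigotimes_g\mu_g^{\mathbf x}=\sum_I\ \bigotimes_{g\in I}(\mu_g^{\mathbf x}-\mu_g^0)\otimes\bigotimes_{g\notin I}\mu_g^0.
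\]
We compare two distributions of $\mathbf x$: the uniform one, and the uniform one conditioned on given values of the three sums $\bigoplus_ix_{ri}$. If $|I|<k$, then by Lemma~\ref{lem:complete}(ii) the term indexed by $I$ depends on fewer than $k$ shares of each variable. Under both distributions these shares are independent and uniform, so the term has the same average. The two mixture laws therefore have total variation distance at most
\[
\sum_{j\ge k}\binom sj\rho^j\le2(s\rho)^k\le\frac1{200\,G}.
\]
If the shares are drawn independently in the $m$ blocks, the two laws of the whole dataset are within $1/200$ in total variation.

\subsection{The reduction}

Given a formula, build the design, draw all shares uniformly, and simulate the data from the laws $\mu_g^{\mathbf x}$. This takes polynomial time and requires no satisfying assignment.

If the formula is satisfiable, Lemma~\ref{lem:complete}(iii) and the preceding bound show that the simulated law is within $1/200$ of a mixture of laws satisfying $H_0(\kappa)$. A reliable test then accepts with probability greater than $2/3$. If the formula is far from satisfiable, \eqref{eq:near} gives $\Delta\ge3\eps/2$ for every value of the shares. A reliable test then rejects with probability greater than $2/3$. An algorithm as in (i) would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$.

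For (ii), apply the estimator to the same data and compute $\ell(\widehat\Lambda,\mathbf L^0)$ to within $\eps/5$. If the formula is satisfiable, \eqref{eq:near} shows that this loss is at most $3\eps/2$ with probability greater than $2/3$. If the formula is far from satisfiable, the loss is always at least $2\eps$. The same conclusion follows.\qed

\section{Proof of Theorem \ref{thm:chi}}

The first-order expansion of eigenprojections \citep[see][]{tyler1981} gives
\[
\widehat P_g-P_g=\bar\Phi_g+\bar\Phi_g'+o_P(n^{-1/2}),
\]
where $\bar\Phi_g$ is the sample mean of $\Phi_g$. Hence $\widehat Q_gP_g=-\bar\Phi_g+o_P(n^{-1/2})$. Let $\Pi$ project onto the range of $\sum_gQ_g$, and put $\Lambda=(I-\Pi)Z$. Then $\hat r=r$ with probability tending to one, and both $\widehat\Pi-\Pi$ and $\widetilde\Lambda-\Lambda$ are $O_P(n^{-1/2})$. We argue conditionally on $Z$.

If $H_0$ is false, Proposition~\ref{prop} shows that some $P_g\Lambda$ has rank below $K$. Then $\sigma_K(\widehat P_g\widetilde\Lambda)=O_P(n^{-1/2})$, which proves (ii).

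Under $H_0$, almost surely every $C_g\Lambda=P_g\Lambda$ has rank $K$. The first rejection criterion then has probability tending to zero. Define
\[
J(W)=\big(Q_g\Pi W(P_g\Lambda)^+\big)_g.
\]
We have $J(W)=0$ exactly when $\Pi W=0$, so $J$ has rank $Kr$. Since $Q_g=Q_g\Pi$ and $\widehat Q_g\Lambda=\widehat Q_gP_g\Lambda$,
\[
\big(\widehat Q_g\widetilde\Lambda(\widehat P_g\widetilde\Lambda)^+\big)_g=-(\bar\Phi_g)_g+J(\widetilde\Lambda-\Lambda)+o_P(n^{-1/2}).
\]
The matrices $\widehat\Gamma_g$ and the sample version of $J$ are consistent. With probability tending to one, their ranks do not exceed those of their limits. The corresponding generalized inverses and least squares projectors therefore converge.

After multiplication by $(\Gamma_g^+)^{1/2}$, the vectors $\sqrt n\vect\bar\Phi_g$ converge jointly to a standard Gaussian vector on a space of dimension $K\sum_g(|S_g|-K-1)$. The minimization over $W$ projects out a subspace of dimension $Kr$ of this space, and it removes the term $J(\widetilde\Lambda-\Lambda)$. This proves (i).

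For (iii) we use a theorem of \citet{brakensiek2023}, which is closely related to the count of \citet{whiteley1989}. Let $V$ be a generic $q\times D$ matrix, and let $V_A$ be the span of its columns indexed by $A$. If $|A_g|\le q$ for all $g$, then
\[
\dim\bigcap_gV_{A_g}=\max_{\mathcal P}\Big\{\sum_{I\in\mathcal P}\Big|\bigcap_{g\in I}A_g\Big|-(|\mathcal P|-1)q\Big\}.
\]
Take $q=D-K-1$, let $A_g$ be the complement of $S_g$, and let the rows of $V$ span the orthogonal complement of $\spn[\mathbf 1,\Lambda]$. The range of $Q_g$ consists of the vectors in this row space that vanish on $A_g$. Hence $r=q-\dim\bigcap_gV_{A_g}$, and the formula above gives \eqref{eq:rank}.

It remains to check that the fixed column $\mathbf 1$ does not affect genericity. Multiplying the rows of $[\mathbf 1,\Lambda]$ by non-zero numbers leaves this dimension unchanged. Almost every $D\times(K+1)$ matrix arises in this way, so by Fubini's theorem the generic value is attained for almost every $\Lambda$.\qed

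\end{document}
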